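\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{\bf Minimax bias of the covariate balancing difference-in-differences estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines the smallest bias that can be guaranteed for the average treatment effect on the treated (ATT) in a difference-in-differences (DID) design when both working models are wrong. Let the log odds of treatment be within $\xi$ of a linear function, and the untreated outcome trend within $\delta$ of one. We show that (i) the maximal bias of the covariate balancing propensity score (CBPS) DID estimator, over all dimensions and covariate distributions, is exactly $2\delta\tanh(\xi/2)$; (ii) no estimator can guarantee a smaller error, at any sample size; (iii) the CBPS DID estimator attains this value uniformly with $o(n)$ covariates, without knowing $\xi$ or $\delta$; and (iv) in a family of augmented inverse probability weighting (AIPW) estimators that includes the usual one, every other member has infinite maximal bias, however small $\xi,\delta>0$ are. We also give a counterexample to a recent claim that the CBPS bias is of order $\xi^2\delta$.
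\end{abstract}

\section{Introduction}

Difference-in-differences (DID) estimates the effect of a policy by comparing how outcomes change in a treated group and in a comparison group. When the groups differ in observed characteristics, the parallel trends assumption (PTA) is imposed conditionally on covariates. Estimating the average treatment effect on the treated (ATT) then requires a working model for the propensity score, for the outcome trend, or for both. The usual choices are a logistic and a linear model, and neither is likely to be exact.

The augmented inverse probability weighting (AIPW) DID estimator of Sant'Anna and Zhao (2020) is consistent if one of the two models is correct. However, Kang and Schafer (2007) showed that AIPW can fail badly when both are slightly wrong. The covariate balancing propensity score (CBPS) of Imai and Ratkovic (2014) was a response to this failure, and Li and Matsushita (2025) study it in the DID design. With a logistic model, their estimator is entropy balancing (Hainmueller, 2012; Zhao and Percival, 2017) applied to outcome changes, and it equals the improved panel estimator of Sant'Anna and Zhao (2020). Adapting an argument of Fan et al.\ (2022), they state that misspecifications of sizes $\xi$ and $\delta$ produce a bias of order $\xi^2\delta$ for CBPS, against $\xi\delta$ for AIPW. We show in Section 4 that this is incorrect: both biases can be of order $\xi\delta$. In what sense, then, is balancing more robust, and could another estimator be more robust still?

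Earlier work gives partial answers. Vermeulen and Vansteelandt (2015) derive balancing equations by making the squared bias stationary in the nuisance parameters. Tan (2020) shows that the balancing loss controls the relative error of the fitted propensity score, given a pointwise lower bound on the ratio of the fitted to the true score. Neither result compares balancing with all estimators. Jin and Syrgkanis (2025), in the framework of Balakrishnan, Kennedy and Wasserman (2023), do make such a comparison. They show that the product of the errors of two given nuisance estimates is the optimal rate for the ATT, up to constants that depend on overlap. Gu et al.\ (2026) and Hu and Simchi-Levi (2026) obtain optimal rates for partially linear models with misspecified nuisance classes. Rates cannot separate CBPS from AIPW, so an exact calculation is needed.

In this paper, we carry out that calculation, using the criterion of maximal bias over a neighborhood of the model (Huber, 1964). There are four contributions. First, the maximal bias of the CBPS DID estimator is
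\[
B(\xi,\delta)=2\delta\tanh(\xi/2).
\]
This holds for misspecification of any size, and involves no constant depending on the dimension, the covariate distribution or the overlap. Second, no estimator can improve on $B(\xi,\delta)$, even if it is nonparametric and knows $\xi$ and $\delta$. Third, a finite sample inequality shows that the CBPS DID estimator attains $B(\xi,\delta)$ uniformly when the number of covariates is $o(n)$. Fourth, within a broad family of AIPW estimators, only the CBPS DID estimator has finite maximal bias. The advantage of balancing thus lies in the constant, which is the best possible for CBPS and infinite for the others. To our knowledge, this is the first exact minimax theorem for a doubly robust estimator under misspecification of fixed size.

\textbf{Organization of this paper:} Section 2 gives the setting and the estimators, and Section 3 states the results. Section 4 works out three examples, Section 5 gives an empirical illustration, and Section 6 concludes. The proofs are in the Appendix.

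\section{Difference-in-differences}

\subsection{Setup}

We observe $(Y_{i0},Y_{i1},D_i,X_i)$ for $i=1,\dots,n$, and drop $i$ for a generic unit. Nobody is treated in period 0, and $D$ indicates treatment in period 1. The potential outcomes are $Y_t(0)$ and $Y_t(1)$, with $Y_0=Y_0(0)$ and $Y_1=Y_1(D)$. The first entry of $X\in\mathbb R^d$ equals one. Write $\Delta Y=Y_1-Y_0$, $p=\Pr(D=1)$, $n_1=\sum_iD_i$ and
\[
\pi(X)=\Pr(D=1|X),\qquad \ell(X)=\log\frac{\pi(X)}{1-\pi(X)},\qquad m(X)=E[\Delta Y|X,D=0].
\]
Let $F_1$ and $F_0$ be the distributions of $X$ given $D=1$ and $D=0$.

\head{Assumption 1.} The observations are iid with law $P$. The variables $\Delta Y$ and $m(X)$ are integrable, and $E[XX']$ is finite and nonsingular.

\head{Assumption 2.} $E[Y_1(0)-Y_0(0)|X,D=1]=m(X)$ almost surely.

\head{Assumption 3.} $0<\pi(X)<1$ almost surely.

\medskip
Assumption 2 is the conditional PTA. It does not restrict $P$, and it identifies the ATT as
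\begin{equation}\label{att}
\tau=\tau(P)=E[Y_1(1)-Y_1(0)|D=1]=E[\Delta Y-m(X)|D=1].
\end{equation}
The next assumption allows both working models to be wrong.

\head{Assumption 4.} For some unknown $\beta^*,\gamma^*\in\mathbb R^d$, almost surely
\begin{equation}\label{nbhd}
|\ell(X)-X'\beta^*|\le\xi,\qquad |m(X)-X'\gamma^*|\le\delta .
\end{equation}

Let $\cP(\xi,\delta)$ be the set of laws, in any dimension, that satisfy Assumptions 1--4. Both models are correct on $\cP(0,0)$. Li and Matsushita (2025) bound the error in $\log\pi$ rather than in $\ell$. Condition \eqref{nbhd} implies their bound, because $\log\pi$ is a 1-Lipschitz function of $\ell$. For small $\xi$ and $\pi$ bounded away from one, the two are equivalent up to a constant factor in $\xi$. We do not require $\xi$ or $\delta$ to tend to zero.

\subsection{Existing DID estimators}

With logistic coefficients $\beta$ and regression coefficients $\gamma$, the AIPW formula is
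\begin{equation}\label{aipw}
\hat\tau(\beta,\gamma)=\frac1{n_1}\sum_{i=1}^n\{D_i-(1-D_i)e^{X_i'\beta}\}(\Delta Y_i-X_i'\gamma).
\end{equation}
The weighted comparison group is described by the measure $Q_\beta(A)=E[(1-D)e^{X'\beta}1\{X\in A\}]/p$, for which $dF_1/dQ_\beta=\exp(\ell-x'\beta)$. By \eqref{att}, the population version of \eqref{aipw} has bias
\begin{equation}\label{bias}
\tau(\beta,\gamma)-\tau=\int(m-x'\gamma)\,d(F_1-Q_\beta).
\end{equation}

Estimators differ in how they fit $\beta$ and $\gamma$. Take continuous $h,g:\mathbb R\to(0,\infty)$, with $h(t)$ nonincreasing and $e^th(t)$ nondecreasing. Define $\tau^{h,g}=\tau(\beta,\gamma)$ by
\begin{equation}\label{family}
\int h(x'\beta)\,x\,d(F_1-Q_\beta)=0,\qquad
\gamma=\arg\min_{c}\int g(x'\beta)(m-x'c)^2\,dQ_\beta .
\end{equation}
The first equation has at most one root, because $h(t)\{\pi-(1-\pi)e^t\}$ is strictly decreasing in $t$. The sample version solves a weighted logistic score equation and then runs weighted least squares in the comparison group. The family contains the following approaches.

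\medskip
(i) The usual AIPW approach, $\hat\tau^{AIPW}$, uses maximum likelihood and ordinary least squares. Here $h(t)=1/(1+e^t)$ and $g(t)=e^{-t}$.

(ii) Weighted approaches include regression weighted by the fitted odds, $g=1$, or by their square, $g(t)=e^t$. Other choices of $h$ give the convex tailored losses of Zhao (2019).

(iii) The CBPS approach has constant $h$. Then $\beta$ solves the balancing equation
\begin{equation}\label{balance}
\int x\,d(F_1-Q_\beta)=0,
\end{equation}
and $\gamma$ drops out of \eqref{bias}. We write $\tau^{CBPS}$ for the population value and $\hat\tau^{CBPS}$ for the estimator.

\section{Minimax property of the CBPS DID estimator}

\subsection{Maximal bias}

We begin with the population bias. For a measure $M$, let $\|\cdot\|_M$ denote the $L^2(M)$ norm.

\head{Theorem 1.} Under Assumptions 1--3, let $\beta_0$ solve \eqref{balance} and put $M=(F_1+Q_{\beta_0})/2$. For any $\beta^*$ and $\gamma^*$ for which the two norms are finite,
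\begin{equation}\label{main}
|\tau^{CBPS}-\tau|\le 2\,\|m-x'\gamma^*\|_M\,\tanh\left(\tfrac12\|\ell-x'\beta^*\|_M\right).
\end{equation}
In particular, $|\tau^{CBPS}-\tau|\le B(\xi,\delta)\le\xi\delta$ under Assumption 4. For every $\xi$ and $\delta$, some law in $\cP(\xi,\delta)$ has bias equal to $B(\xi,\delta)$.

\medskip
Inequality \eqref{main} needs only root mean square errors in the balanced population, so it also covers unbounded misspecification. Under Assumption 4, $\beta_0$ exists whenever $X$ is bounded. If $X$ contains several candidate models for $\ell$ and several for $m$, then $\xi$ and $\delta$ can be taken as the errors of the best candidate of each kind.

The function $\tanh$ also appears in the sharp bound on total variation for two distributions with bounded log density ratio (Cohen and Fausti, 2023). That bound applies to the infeasible weights $e^{x'\beta^*}$. It does not give the result for the fitted weights, since $\sup_x|\ell(x)-x'\beta_0|$ can be arbitrarily large on $\cP(\xi,\delta)$; see Section 4. Our proof uses balance twice. It removes the linear part of $m$, which is the arbitrariness of $\gamma$ stressed by Li and Matsushita (2025). It also removes $x'(\beta_0-\beta^*)$ from the symmetrized Kullback--Leibler divergence between $F_1$ and $Q_{\beta_0}$. This second orthogonality is the one behind the information projections of Csisz\'ar (1975) and Barron and Sheu (1991).

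\subsection{A lower bound for all estimators}

One might hope to do better by learning the misspecification from the data. The next theorem shows that this is impossible in the worst case.

\head{Theorem 2.} Let $\xi,\delta>0$ and $P^*\in\cP(0,0)$. Suppose that, under $P^*$, the distribution of $X$ has no atoms and $\min_cE[|\Delta Y-c|\mid X,D=0]\ge2\delta$ almost surely. Let $\cP^*$ consist of the laws in $\cP(\xi,\delta)$ with this distribution of $X$. For every $n$, every real statistic $T$, every lower semicontinuous $L:\mathbb R\to[0,\infty)$ and either sign,
\begin{equation}\label{lower}
\sup_{P\in\cP^*}E_P\,L\big(T-\tau(P)\big)\ \ge\ E_{P^*}\,L\big(T-\tau(P^*)\pm B(\xi,\delta)\big).
\end{equation}

Write $B=B(\xi,\delta)$. Averaging over the two signs shows that the maximal mean squared error of $T$ is at least $B^2$ plus its mean squared error at $P^*$. In the same way,
\begin{equation}\label{half}
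\sup_{P\in\cP^*}\Pr\nolimits_P\big(|T-\tau(P)|>b\big)\ge\tfrac12\qquad\text{for every }b<B.
\end{equation}
We can also apply \eqref{lower} to the endpoints of a confidence interval, with $L(t)=1\{t>0\}$ and $L(t)=1\{t<0\}$. An interval with coverage $1-\alpha$ on $\cP^*$ therefore has length at least $2B$ with $P^*$-probability at least $1-2\alpha$.

The proof perturbs the law independently on many small cells, as in Robins and Ritov (1997), Robins et al.\ (2009) and Jin and Syrgkanis (2025). We choose the perturbation to imitate an unobserved binary confounder that exhausts both bounds in \eqref{nbhd}. This is what yields the exact constant.

\subsection{Finite sample bound and minimaxity}

To match Theorem 2, we need a bound for the sample estimator that is uniform in $P$. We also allow a cap $\Lambda\le\infty$ on the fitted odds. With $I_0=\{i:D_i=0\}$, define
\begin{equation}\label{sample}
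w_i=\frac{\min(e^{X_i'\hat\beta},\Lambda)}{n_1},\qquad
\text{where $\hat\beta$ solves}\quad\sum_{i\in I_0}w_iX_i=\frac1{n_1}\sum_{i=1}^nD_iX_i .
\end{equation}
Let $\hat\tau_\Lambda=n_1^{-1}\sum_iD_i\Delta Y_i-\sum_{i\in I_0}w_i\Delta Y_i$, with $\hat\tau_\Lambda=0$ if there is no solution. By monotonicity, all solutions give the same weights. The choice $\Lambda=\infty$ gives $\hat\tau^{CBPS}$.

Assumption A, stated in Appendix A1, introduces an overlap constant $\varepsilon$, a bound $\sigma^2$ on the residual variances, and a constant $\kappa$ that compares first and second moments of $X$.

\head{Theorem 3.} Let Assumptions 1--4 and A hold, and let $\alpha\in(0,1)$ and $\Lambda\in[2/\varepsilon,\infty]$. There are $c,C>0$, depending only on $(\varepsilon,\kappa,\alpha)$, such that the following holds when $d\le cn$. With probability at least $1-\alpha$, equation \eqref{sample} has a solution and
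\begin{equation}\label{finite}
|\hat\tau_\Lambda-\tau|\le B(\xi,\delta)+C\left(\delta\sqrt{d/n}+\sigma R_n\right),\qquad
R_n=\min\left\{\sqrt{\frac\Lambda n},\ \frac1{\sqrt n}+\frac{\xi^2+d/n}{\log n}\right\}.
\end{equation}
If $\Lambda=\infty$, $\xi\le K$ and $X'E[XX'|D=1]^{-1}X\le K^2$ almost surely, then $R_n$ may be replaced by $n^{-1/2}$, with $C$ depending also on $K$.

\medskip
The regularity constants enter only the remainder. For fixed $d$, the remainder is of order $n^{-1/2}$ if the covariates are bounded or the odds are capped. It tends to zero even without either restriction, and this gives the main conclusion.

\head{Corollary 1.} Fix $\xi,\delta>0$, $\sigma\ge2\delta$ and $0<\varepsilon,\kappa\le e^{-\xi}/4$, and let $2\le d_n=o(n)$. Let $\cP_n$ consist of the laws in $\cP(\xi,\delta)$ that satisfy Assumption A and have $d\le d_n$. For a sequence of estimators $T=(T_n)$, define the guaranteed error
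\[
\mathcal E(T)=\inf\Big\{b\ge0:\ \sup_{P\in\cP_n}\Pr\nolimits_P\big(|T_n-\tau(P)|>b\big)\to0\Big\}.
\]
Then
\begin{equation}\label{minimax}
\mathcal E(\hat\tau^{CBPS})=\min_T\mathcal E(T)=2\delta\tanh(\xi/2),\qquad\text{whereas}\qquad\mathcal E(\hat\tau^{AIPW})=\infty .
\end{equation}

The CBPS DID estimator has no tuning parameter, so it is minimax for all $(\xi,\delta)$ at once. Minimax estimators for misspecified models, such as those of Bonhomme and Weidner (2022), usually depend on the size of the neighborhood.

\subsection{Comparison with AIPW estimators}

All members of the family \eqref{family} are doubly robust, so their bias is zero when $\xi=0$ or $\delta=0$. They behave very differently once both are positive.

\head{Theorem 4.} Let $\xi,\delta>0$.

\smallskip
1. If $h$ is not constant, then for every $g$ the bias $|\tau^{h,g}-\tau|$ is unbounded on $\cP(\xi,\delta)$. This holds already with $d=4$ and six covariate values.

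\smallskip
2. The bias $|\tau^{AIPW}-\tau|$ is unbounded already over laws with $d=2$, $|\ell|\le\xi$ and $|m|\le\delta$.

\smallskip
3. Let $P^*\in\cP(0,0)$ have nonconstant log odds $X'\beta^*$ and trend $X'\gamma^*$. Suppose that $X=(1,Z')'$, where $Z$ is bounded and has a Lebesgue density. Then some law with the same $p$ and $F_0$ satisfies \eqref{nbhd} with these $\beta^*,\gamma^*$ and has $\tau^{AIPW}-\tau>B(\xi,\delta)$.

\smallskip\noindent
All three statements remain true if the comparison weights are normalized to sum to one.

\medskip
Part 1 and Theorem 1 characterize CBPS as the only member of the family with finite maximal bias. In the designs used for part 1, true overlap deteriorates, but the fitted propensity score takes two fixed values. Inspecting the fitted weights therefore gives no warning. Part 2 shows that the usual estimator also fails when treatment is almost a fair coin toss. Part 3 shows that its suboptimality is not confined to extreme designs.

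\section{Examples}

\subsection{Data generating processes}

The following data generating processes (DGPs) can be analyzed without simulation. In each, $X=(1,Z)'$ and $\Delta Y=m(X)+e$, with independent $e\sim N(0,\sigma^2)$. Hence $\tau=0$.

\medskip\noindent
DGP1 (least favorable). $Z$ equals $-1,0,1$ with probabilities $1/4,1/2,1/4$, and
\[
\ell(X)=\xi(2Z^2-1),\qquad m(X)=\delta(2Z^2-1).
\]
DGP2 (local misspecification). $Z$ is as in DGP1, $\xi<\log2$, and
\[
\pi(X)=\tfrac12\exp(\xi Z^2),\qquad m(X)=\delta Z^2 .
\]
DGP3 (saturating effects). $Z=N$ with probability $e^{-\sqrt N}$, where $N$ is large. Otherwise $Z$ is equally likely to be 0 or 1, and
\[
\ell(X)=\xi\min(Z,1),\qquad m(X)=\delta\min(Z,1).
\]

\subsection{Results}

In DGP1 and DGP2, $Z$ has mean zero in both groups. Both CBPS and maximum likelihood therefore fit a zero slope, so $Q_\beta=F_0$ and both estimators have bias $\int m\,d(F_1-F_0)$. In DGP1, $2Z^2-1$ has mean $\tanh(\xi/2)$ under $F_1$ and $-\tanh(\xi/2)$ under $F_0$. The bias is exactly $B(\xi,\delta)$.

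In DGP2 the common bias is
\begin{equation}\label{counter}
\delta\left(\frac{e^\xi}{1+e^\xi}-\frac{2-e^\xi}{3-e^\xi}\right)
=\frac{2\delta(e^\xi-1)}{(1+e^\xi)(3-e^\xi)}=\frac{\xi\delta}2+O(\xi^2\delta).
\end{equation}
This design satisfies Assumption 4 of Li and Matsushita (2025), with their $\xi$ and $\delta$, with $\beta^*=\gamma^*=0$, and with directions $u=r=Z^2$. The vector that their Theorem 4 requires to be nonzero simplifies to $E[uX]$, which here is $(1/2,0)'$. For $\xi=\delta=n^{-1/8}$, that theorem would give $\hat\tau^{CBPS}-\tau=O_p(n^{-3/8})$. However, $\hat\tau^{CBPS}$ is here a smooth function of finitely many sample means near their limits, so $\hat\tau^{CBPS}-\tau^{CBPS}=O_p(n^{-1/2})$. By \eqref{counter}, $n^{1/4}(\hat\tau^{CBPS}-\tau)\to1/2$ in probability.

The discrepancy comes from one step of their proof, where $\pi^*(1+\xi u)-\pi^*$ is replaced by $\xi u$ instead of $\xi\pi^*u$, with $\pi^*$ the working propensity score at $\beta^*$. Once the factor $\pi^*$ is restored, the vector in question is identically zero, as \eqref{balance} requires. No choice of $\gamma$ can then cancel the $\xi\delta$ term. By Theorem 2, no other estimator removes that term uniformly over bounded directions.

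In DGP3, every moment of $Z$ stays bounded as $N\to\infty$. Maximum likelihood and least squares almost ignore the rare value $N$, and extrapolate the slopes $\xi$ and $\delta$ to it. The AIPW formula then multiplies a very large weight by a very large residual, and its bias diverges (Appendix A5). The CBPS bias never exceeds $B(\xi,\delta)$. This happens although the CBPS fit is not uniformly accurate. If $\sup_x|\ell-x'\beta_0|$ stayed bounded, the fitted slope would be $O(1/N)$, which is too small to balance $Z$.

\section{An empirical application}

The proof of Theorem 1 does not use that $\ell$ and $m$ are functions of $X$ alone. Suppose that the PTA holds only given a larger, partly unobserved vector $W$. The theorem remains valid with $\ell$, $m$ and the measures defined in terms of $W$, while only $X$ is balanced. The pair $(\xi,\delta)$ then covers omitted variables and functional form together. See Chernozhukov et al.\ (2022) for product bounds on omitted variable bias.

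We apply this to the placebo comparisons of Li and Matsushita (2025, Tables 6 and 7), in which the true ATT on 1978 earnings is zero. We take their CBPS estimates, standard errors and normal approximation as given. Then $(|\hat\tau^{CBPS}|-1.96\,\mathrm{s.e.})_+$ is a 95\% lower confidence bound for $B(\xi,\delta)$. Table 1 converts it into a bound on $\delta$.

\begin{table}[ht]
\centering
\caption{Misspecification implied by the placebo estimates, linear specification (dollars)}
\medskip
\begin{tabular}{lcccc}
\hline
 & & & \multicolumn{2}{c}{Lower bound on $\delta$}\\
Sample & $\hat\tau^{CBPS}$ (s.e.) & Lower bound on $B$ & $e^\xi=1.25$ & $e^\xi=2$\\
\hline
LaLonde, CPS & $-1030$ (398) & 250 & 1125 & 375\\
Dehejia--Wahba, CPS & 2 (519) & 0 & 0 & 0\\
LaLonde, PSID & 661 (505) & 0 & 0 & 0\\
Dehejia--Wahba, PSID & 1932 (552) & 850 & 3825 & 1275\\
\hline
\end{tabular}
\end{table}

In the last row, for instance, suppose that some logistic model gives the true odds to within a factor of two. Then every linear model must miss the expected earnings trend by about \$1275 or more for some workers.

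\section{Conclusion}

We have shown that the minimax bias for the ATT under approximately logistic and approximately linear working models is $2\delta\tanh(\xi/2)$. The CBPS DID estimator attains this value without tuning, while every other estimator in the AIPW family \eqref{family} has unbounded bias.

These are worst-case statements. They do not say that CBPS has the smaller bias under every law, or that it is admissible; see Liu, Mukherjee and Robins (2026) on that distinction. The lower bound uses rough misspecification, so smoothness assumptions may allow improvements. We also do not claim that the remainder in \eqref{finite} is optimal. It would be of interest to find the minimax bias for links other than the logistic, and for outcomes with less noise than Theorem 2 requires.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
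\item Balakrishnan, S., E. H. Kennedy and L. Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\item Barron, A. R. and C.-H. Sheu (1991). Approximation of density functions by sequences of exponential families. \emph{Annals of Statistics} 19, 1347--1369.
\item Bonhomme, S. and M. Weidner (2022). Minimizing sensitivity to model misspecification. \emph{Quantitative Economics} 13, 907--954.
\item Chernozhukov, V., C. Cinelli, W. Newey, A. Sharma and V. Syrgkanis (2022). Long story short: omitted variable bias in causal machine learning. NBER Working Paper 30302.
\item Cohen, S. N. and E. Fausti (2023). Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv:2309.02413.
\item Csisz\'ar, I. (1975). I-divergence geometry of probability distributions and minimization problems. \emph{Annals of Probability} 3, 146--158.
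\item Dvoretzky, A., A. Wald and J. Wolfowitz (1951). Relations among certain ranges of vector measures. \emph{Pacific Journal of Mathematics} 1, 59--74.
\item Fan, J., K. Imai, I. Lee, H. Liu, Y. Ning and X. Yang (2022). Optimal covariate balancing conditions in propensity score estimation. \emph{Journal of Business \& Economic Statistics} 41, 97--110.
\item Gilardoni, G. L. (2006). On the minimum $f$-divergence for given total variation. \emph{Comptes Rendus Math\'ematique} 343, 763--766.
\item Gu, Y., Q. Yin, T. Cai and J. Fan (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
\item Hainmueller, J. (2012). Entropy balancing for causal effects. \emph{Political Analysis} 20, 25--46.
\item Hu, H. and D. Simchi-Levi (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
\item Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics} 35, 73--101.
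\item Imai, K. and M. Ratkovic (2014). Covariate balancing propensity score. \emph{Journal of the Royal Statistical Society, Series B} 76, 243--263.
\item Jin, J. and V. Syrgkanis (2025). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. \emph{Conference on Learning Theory}. arXiv:2402.14264.
\item Kang, J. D. Y. and J. L. Schafer (2007). Demystifying double robustness. \emph{Statistical Science} 22, 523--539.
\item Ledoux, M. and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.
\item Li, J. and Y. Matsushita (2025). A difference-in-differences estimator by covariate balancing propensity score. arXiv:2508.02097, version of August 2025.
\item Liu, L., R. Mukherjee and J. M. Robins (2026). On the asymptotic inadmissibility of double machine learning estimators under structure-agnostic models. arXiv:2606.22391.
\item Robins, J. M. and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine} 16, 285--319.
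\item Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3, 1305--1321.
\item Sant'Anna, P. H. C. and J. Zhao (2020). Doubly robust difference-in-differences estimators. \emph{Journal of Econometrics} 219, 101--122.
\item Tan, Z. (2020). Regularized calibrated estimation of propensity scores with model misspecification and high-dimensional data. \emph{Biometrika} 107, 137--158.
\item Vermeulen, K. and S. Vansteelandt (2015). Bias-reduced doubly robust estimation. \emph{Journal of the American Statistical Association} 110, 1024--1036.
\item Zhao, Q. (2019). Covariate balancing propensity score by tailored loss functions. \emph{Annals of Statistics} 47, 965--993.
\item Zhao, Q. and D. Percival (2017). Entropy balancing is doubly robust. \emph{Journal of Causal Inference} 5, 20160010.
\end{list}}

\appendix
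\section{Mathematical appendix}

\subsection*{A1. Additional assumptions for the finite sample bound}

\noindent\textbf{Assumption A.} For constants $\varepsilon,\kappa,\sigma>0$:

\smallskip
(i) $p\ge\varepsilon$, and $\pi(X)\le1-\varepsilon$ almost surely.

(ii) $\int|x'b|\,dF_1\ge\kappa\{\int(x'b)^2\,dF_1\}^{1/2}$ for all $b\in\mathbb R^d$.

(iii) $\Var(\Delta Y|X,D=0)\le\sigma^2$ almost surely, and $\Var(\Delta Y-m(X)|D=1)\le\sigma^2$.

\medskip
By H\"older's inequality, (ii) holds if $\int(x'b)^4dF_1\le\kappa^{-2}\{\int(x'b)^2dF_1\}^2$ for all $b$.

\subsection*{A2. Proof of Theorem 1}

\noindent\textbf{Lemma 1.} Let $F$ and $Q$ be mutually absolutely continuous probability measures. Put $M=(F+Q)/2$ and $J=\int\log(dF/dQ)\,d(F-Q)$. If $J\le\int u\,d(F-Q)$ for some $u\in L^2(M)$, then
\[
\left|\int r\,d(F-Q)\right|\le2\|r\|_M\tanh(\|u\|_M/2)\qquad\text{for all }r\in L^2(M).
\]

\noindent\emph{Proof.} Write $dF=(1+s)\,dM$ and $dQ=(1-s)\,dM$, where $|s|<1$. Then $d(F-Q)=2s\,dM$ and $\log(dF/dQ)=2\artanh s$. By Jensen's inequality,
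\[
J=4\int s\artanh s\,dM=4\sum_{k\ge0}\frac{\int s^{2k+2}\,dM}{2k+1}\ge4\|s\|_M\artanh\|s\|_M .
\]
(Gilardoni (2006) gives the corresponding bound in terms of total variation.) By the hypothesis and the Cauchy--Schwarz inequality, $J\le2\|u\|_M\|s\|_M$. Hence $\|s\|_M\le\tanh(\|u\|_M/2)$. Finally, $|\int r\,d(F-Q)|\le2\|r\|_M\|s\|_M$. \qed

\medskip
Now take $F=F_1$, $Q=Q_{\beta_0}$, $u=\ell-x'\beta^*$ and $r=m-x'\gamma^*$. The measure $Q$ has mass one, because the constant is balanced. Since $\log(dF/dQ)=u+x'(\beta^*-\beta_0)$, equations \eqref{balance} and \eqref{bias} give
\[
J=\int u\,d(F-Q),\qquad \tau^{CBPS}-\tau=\int r\,d(F-Q).
\]
Lemma 1 yields \eqref{main}, and DGP1 attains $B(\xi,\delta)$. \qed

\medskip
For the existence claim after Theorem 1, let $X$ be bounded and let Assumption 4 hold. The function $\beta\mapsto\int\{e^{x'\beta-\ell}-(x'\beta-\ell)\}\,dF_1$ is smooth, and it is coercive because $e^t-t\ge|t|$. Its minimizer solves \eqref{balance}.

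\subsection*{A3. Proof of Theorem 2}

Let $a=\tanh(\xi/2)$ and fix $\varsigma\in\{-1,1\}$. Write $X'\beta^*$ and $X'\gamma^*$ for the log odds and the trend under $P^*$, and $E^*$ for expectation under $P^*$.

\medskip\noindent
\emph{Step 1: a hidden binary variable.} Let $c(X)$ be a median of $\Delta Y$ given $X$ and $D=0$. Let $\chi=\sign(\Delta Y-c(X))$, with its value at ties chosen in $[-1,1]$ so that $E^*[\chi|X,D=0]=0$. Then $\phi=\chi/E^*[|\Delta Y-c(X)|\mid X,D=0]$ satisfies
\[
|\phi|\le1/(2\delta),\qquad E^*[\phi|X,D=0]=0,\qquad E^*[\phi\,\Delta Y|X,D=0]=1 .
\]
Define a law $\tilde P$ of $(Y_0,Y_1,D,X,S)$ as follows. Draw $(D,X)$ from $P^*$. Draw $S\in\{-1,1\}$ with $\tilde E[S|D,X]=a(2D-1)$. Then draw $(Y_0,Y_1)$ from the density
\[
1+\varsigma\delta(1-D)(S+a)\phi
\]
with respect to its conditional law given $(D,X)$ under $P^*$. This density lies in $[0,2]$ and integrates to one. Since $\tilde E[S+a|X,D=0]=0$, the marginal law of $(Y_0,Y_1,D,X)$ is exactly $P^*$.

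Given $(X,S)$, the log odds and the untreated trend are
\begin{equation}\label{hidden}
\tilde\ell=X'\beta^*+\log\frac{1+aS}{1-aS}=X'\beta^*+\xi S,\qquad
\tilde m=(X'\gamma^*+\varsigma\delta a)+\varsigma\delta S .
\end{equation}
As $\tilde E[S+a|D=1]=2a$, we obtain
\begin{equation}\label{shift}
\tilde E[\Delta Y-\tilde m\mid D=1]=\tau(P^*)-\varsigma B .
\end{equation}

\noindent
\emph{Step 2: making $S$ a function of $X$.} For measurable $s:\mathbb R^d\to\{-1,1\}$, let $P_s$ draw $X$ from $P^*$ and then draw $(Y_0,Y_1,D)$ from $\tilde P(\,\cdot\mid X,S=s(X))$. Each value of $S$ has conditional probability at least $(1-a)/2$ given $X$. Hence $P_s$ has a bounded density with respect to $P^*$, and Assumption 1 holds. By \eqref{hidden} and the presence of the constant in $X$, we have $P_s\in\cP^*$.

Since $X$ has no atoms, we can split $\mathbb R^d$ into cells $C_1,\dots,C_N$ of probability $1/N$. Let $U_1,\dots,U_N$ be iid uniform on $[0,1]$. For $x\in C_k$, set $s_U(x)=1$ if $U_k\le\tilde P(S=1|X=x)$, and $s_U(x)=-1$ otherwise. Draw $U$, and then draw a sample of size $n$ from $P_{s_U}$.

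The covariates are independent of $U$. Given covariates lying in distinct cells, the signs $s_U(X_i)$ are independent, with the laws of $S$ given $X=X_i$. The rest of the sample then has the same conditional law as under $P^*$. Two covariates share a cell with probability at most $n^2/N$. So, as $N\to\infty$ with $n$ fixed, the law of $T$ converges in total variation to its law under $P^*$.

\medskip\noindent
\emph{Step 3: the value of the ATT.} Let $G_0(X,S)=\tilde E[D|X,S]$ and $G_1(X,S)=\tilde E[D(\Delta Y-\tilde m)|X,S]$. Then
\[
\tau(P_s)=E^*[G_1(X,s(X))]\big/E^*[G_0(X,s(X))].
\]
The envelope $\bar G(x)=\max_{j\in\{0,1\}}\max\{|G_j(x,1)|,|G_j(x,-1)|\}$ is integrable. For $s=s_U$, the numerator and the denominator are each a sum of $N$ independent cell contributions. Their means are $\tilde E[G_1]$ and $\tilde E[G_0]=p$. Their variances are at most
\[
\sum_k\big(E^*[\bar G1_{C_k}]\big)^2\le E^*[\bar G]\,\max_kE^*[\bar G1_{C_k}]\to0 .
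\]
By \eqref{shift}, $\tau(P_{s_U})\to\tau(P^*)-\varsigma B$ in probability.

Thus $T-\tau(P_{s_U})$ converges in distribution to $T-\tau(P^*)+\varsigma B$ under $P^*$. For every $N$, the left side of \eqref{lower} is at least the average risk $E[L(T-\tau(P_{s_U}))]$. The portmanteau theorem completes the proof. \qed

\subsection*{A4. Proof of Theorem 3}

We construct infeasible weights that are close to the true odds and balance the sample exactly. We then compare them with $w$ through Lemma 1.

After an invertible linear change of covariates, we may assume that $\int xx'\,dF_1=I_d$. The constant remains a linear function of $X$. Throughout, $C$ denotes constants depending only on $(\varepsilon,\kappa,\alpha)$. Put $A_i=(1-D_i)e^{\ell(X_i)}\le1/\varepsilon$, and note that
\begin{equation}\label{moments}
E[A|X]=\pi(X),\qquad E[A^2|X]\le E[(D-A)^2|X]=\frac{\pi(X)}{1-\pi(X)}\le\frac{\pi(X)}\varepsilon .
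\end{equation}

\noindent
\emph{Step 1: infeasible balancing weights.} Let
\[
H_1=\Big\|\frac1{np}\sum_i(D_i-A_i)X_i\Big\|,\qquad
H_2=\sup_{\|b\|\le1}\Big|\frac1{np}\sum_iA_i|X_i'b|-\int|x'b|\,dF_1\Big| .
\]
By \eqref{moments} and $E[\pi(X)\|X\|^2]=pd$, we have $E[H_1^2]\le d/(n\varepsilon^2)$. For iid square integrable vectors $V_i$, the symmetrization and contraction inequalities (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give
\[
E\sup_{\|b\|\le1}\Big|\sum_i\big(|V_i'b|-E|V_i'b|\big)\Big|\le4\big(nE\|V_1\|^2\big)^{1/2}.
\]
With $V_i=A_iX_i$, this yields $E[H_2]\le4\sqrt{d/n}/\varepsilon$.

Choose $c$ small, which also makes $n\ge1/c$ large. By the Markov and Chebyshev inequalities, there is an event of probability at least $1-\alpha/2$, determined by the $(D_i,X_i)$, on which
\[
n_1\ge np/2,\qquad H_2\le\kappa/2,\qquad \theta:=2H_1/\kappa\le C\sqrt{d/n}\le1/2 .
\]
We work on this event. By Assumption A(ii), for all $b$,
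\begin{equation}\label{smallball}
\sum_iA_i|X_i'b|\ge\frac{np\kappa}2\|b\|,\qquad\text{and hence}\qquad
\sum_i(D_i-A_i)X_i'b\le\theta\sum_iA_i|X_i'b| .
\end{equation}
The last expression is the support function of the compact convex set $\{\sum_i\theta_iA_iX_i:|\theta_i|\le\theta\}$. So $\sum_i(D_i-A_i)X_i=\sum_i\theta_iA_iX_i$ for some $|\theta_i|\le\theta$. The weights $v_i=(1+\theta_i)A_i/n_1$, $i\in I_0$, therefore satisfy
\[
\sum_{i\in I_0}v_iX_i=\frac1{n_1}\sum_iD_iX_i,\qquad\sum_{i\in I_0}v_i=1,\qquad0<n_1v_i\le\frac3{2\varepsilon}<\Lambda .
\]
Also $\sum_{i\in I_0}|v_i-A_i/n_1|\le2\theta$, because $A_i/n_1\le2v_i$.

\medskip\noindent
\emph{Step 2: the fitted weights.} Let $\Psi$ have derivative $\min(e^t,\Lambda)$. For $i\in I_0$, the function $\Psi(t)-n_1v_it$ tends to infinity as $|t|\to\infty$. The vectors $X_i$, $i\in I_0$, span $\mathbb R^d$ by \eqref{smallball}. Hence $\sum_{i\in I_0}\{\Psi(X_i'\beta)-n_1v_iX_i'\beta\}$ has a minimizer $\hat\beta$, and its first order condition is \eqref{sample}. In particular, $\sum_{i\in I_0}w_i=1$.

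Put $u_i=\ell(X_i)-X_i'\beta^*+\log(1+\theta_i)$, so that $|u_i|\le\bar\xi:=\xi+2\theta$. Then
\begin{equation}\label{logratio}
L_i:=\log(v_i/w_i)=u_i+X_i'(\beta^*-\hat\beta)+(X_i'\hat\beta-\log\Lambda)_+ .
\end{equation}
Multiply by $v_i-w_i$ and sum over $I_0$. The linear term vanishes by balance. The last term contributes a nonpositive amount, since it is nonzero only if $w_i=\Lambda/n_1>v_i$. Thus $J:=\sum(v_i-w_i)L_i\le\sum(v_i-w_i)u_i$. Lemma 1 on the set $I_0$, with $r_i=\sign(v_i-w_i)$, gives
\begin{equation}\label{tv}
\sum_{i\in I_0}|v_i-w_i|\le2\tanh(\bar\xi/2)\le2\tanh(\xi/2)+2\theta,\qquad\text{and so}\qquad J\le\bar\xi^{\,2}.
\end{equation}

\noindent
\emph{Step 3: the Euclidean norm of $w$.} First, $\|w\|^2\le\max_iw_i\le2\Lambda/(n\varepsilon)$. For the other bound, let $\omega=3/(n\varepsilon^2)$, so that $v_i\le\omega$ and $\|v\|\le\sqrt\omega$. Put $y_i=(w_i-v_i)_+$. All summands of $J$ are nonnegative. If $y\ne0$, concavity of $t\mapsto\log(1+t/\omega)$ gives
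\[
J\ge\sum_iy_i\log(1+y_i/\omega)\ge\sum_i\frac{y_i^2}{\|y\|}\log(1+\|y\|/\omega)=\|y\|\log(1+\|y\|/\omega).
\]
So either $\|y\|\le\omega\sqrt n$ or $\|y\|\le2J/\log n$. Since $\|w\|\le\|v\|+\|y\|$ and $J\le C(\xi^2+d/n)$, we conclude that $\|w\|\le CR_n$.

Now impose the additional conditions in the last sentence of the theorem. From $\min(v_i,w_i)|L_i|\le|v_i-w_i|$ we get $\sum v_i|L_i|\le2+J$. By \eqref{smallball}, \eqref{logratio} and \eqref{tv},
\[
\frac{\varepsilon\kappa}4\|\hat\beta-\beta^*\|\le\sum_{i\in I_0}v_i|X_i'(\hat\beta-\beta^*)|\le2+\bar\xi^{\,2}+\bar\xi .
\]
As $\|X_i\|\le K$ and $\bar\xi\le K+1$, the $|L_i|$ are bounded by a constant $C_K$ depending only on $(\varepsilon,\kappa,K)$. In this case $\|w\|\le e^{C_K}\sqrt\omega$.

\medskip\noindent
\emph{Step 4: the estimation error.} Let $e_i=\Delta Y_i-m(X_i)$ and $r_i=m(X_i)-X_i'\gamma^*$. By \eqref{sample},
\[
\hat\tau_\Lambda-\tau=\sum_{i\in I_0}\Big(\frac{A_i}{n_1}-w_i\Big)r_i
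+\frac1{n_1}\sum_i(D_i-A_i)r_i+\frac1{n_1}\sum_iD_i(e_i-\tau)-\sum_{i\in I_0}w_ie_i .
\]
By Step 1 and \eqref{tv}, the first term is at most $B(\xi,\delta)+4\delta\theta$ in absolute value. Unconditionally, the sums in the second and third terms have mean zero, and variances at most $n\delta^2/\varepsilon$ and $n\sigma^2$. Given all $(D_i,X_i)$, the last term has mean zero and variance at most $\sigma^2\|w\|^2$. Three applications of Chebyshev's inequality, each with failure probability $\alpha/6$, complete the proof. \qed

\subsection*{A5. Proof of Theorem 4}

\noindent\emph{Part 1.} Choose $t_0,t_1$ with $h(t_0)\ne h(t_1)$. Put $s_0=1/h(t_0)$, $s_1=-1/h(t_1)$ and $a=\tanh(\xi/2)$. For small $\eta>0$, define vectors indexed by $k=1,2,3$:
\begin{align*}
q&=\big((1-\eta^5)/2,\ (1-\eta^5)/2,\ \eta^5\big), & f&=q+(a/2,\ -a/2-\eta,\ \eta),\\
z&=\big(1,\ 0,\ -a/(2\eta)\big), & y&=(1,\ 0,\ \eta^{-2}).
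\end{align*}
The six covariate values are $x_{jk}=(1,j,z_k,s_jy_k)'$ for $j=0,1$. With one common normalizing constant, set
\[
\Pr(D=1,X=x_{jk})\propto f_k,\qquad\Pr(D=0,X=x_{jk})\propto e^{-t_j}q_k .
\]
Let $m(x_{jk})=\lambda s_j1\{k=1\}$ with $\lambda=\delta\min_jh(t_j)$, so that $|m|\le\delta$. The four vectors $x_{jk}$ with $k\le2$ do not depend on $\eta$. They are linearly independent, because $s_0\ne s_1$.

We first check \eqref{nbhd}. We have $\ell(x_{jk})=t_j+L_k$, where $L_k=\log(f_k/q_k)$. As $\eta\to0$,
\[
c_\eta:=\frac{\sum_k(f_k-q_k)L_k}{\sum_k|f_k-q_k|}\to\artanh a=\xi/2 .
\]
The vector $L-c_\eta\sign(f-q)$ is orthogonal to $f-q$. So are $(1,1,1)$ and $z$, and these two span the orthogonal complement of $f-q$. Hence $\ell$ is within $c_\eta$ of a linear function of $x$, and the law lies in $\cP(\xi,\delta)$ for small $\eta$.

For $\beta=(t_0,t_1-t_0,0,0)'$, we have $F_1(x_{jk})=f_k/2$ and $Q_\beta(x_{jk})=q_k/2$. The first three covariates are balanced for each $j$ separately, and $\sum_jh(t_j)s_j=0$. So $\beta$ is the root in \eqref{family}.

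At $\gamma^\circ=(0,0,0,\lambda)'$, the residuals vanish for $k\le2$ and the least squares criterion is $O(\eta^5\eta^{-4})=O(\eta)$. The four points with $k\le2$ have weights bounded away from zero, so the residuals of the minimizer $\gamma$ tend to zero at these points. By their linear independence, $\gamma\to\gamma^\circ$. Now \eqref{bias} gives
\[
\tau^{h,g}-\tau=\frac{s_0+s_1}2\left\{\frac{\lambda a}2-\gamma_4\Big(\frac a2+\frac1\eta\Big)\right\}.
\]
This is unbounded, since $s_0+s_1\ne0$ and $\gamma_4\to\lambda>0$. The measure $Q_\beta$ has mass one, so normalization changes nothing.

\medskip\noindent
\emph{Part 2.} Use DGP3 with $N\to\infty$. The population negative log likelihood and least squares criterion are convex. Since $N^2e^{-\sqrt N}\to0$, they converge pointwise to those of the design on $\{0,1\}$. The limits have unique minimizers, so $\beta\to(0,\xi)'$ and $\gamma\to(0,\delta)'$. At $Z=N$, the residual is $-\{\delta+o(1)\}N$, the mass of $F_1$ is $O(e^{-\sqrt N})$, and the mass of $Q_\beta$ is $\exp\{\xi N+o(N)\}$. At $Z=0,1$, masses and residuals stay bounded. Hence \eqref{bias} tends to infinity. After normalization, the mass of $Q_\beta$ at $N$ tends to one, and the bias is $\{\delta+o(1)\}N$.

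\medskip\noindent
\emph{Part 3.} Let $Q^*=Q_{\beta^*}$, the treated covariate distribution under $P^*$. Fix $b\ne0$ with $\int x'b\,dQ^*=0$. For small $\eta$, define $\lambda$ and $\beta$ by
\[
\lambda(x)=\eta\,x'b-\log\int e^{\eta\tilde x'b}\,dQ^*(\tilde x)=x'(\beta-\beta^*).
\]
Let $\varphi_\eta(x)\in\mathbb R^{3d}$ stack $x$, $x/(1+e^{x'\beta})$ and $xe^{-x'\beta^*}$.

The entries of $\varphi_0$ are linearly independent in $L^2(Q^*)$. Indeed, multiplying a linear relation by $1+e^{x'\beta^*}$ gives
\[
l_1e^{x'\beta^*}+(l_1+l_2+l_3)+l_3e^{-x'\beta^*}=0
\]
for affine functions $l_j$ of $z$. This holds on a set of positive Lebesgue measure, and so everywhere by analyticity. Letting $x'\beta^*\to\pm\infty$ along lines shows that $l_1=l_3=0$, and then $l_2=0$.

The Gram matrix of $\varphi_\eta$ therefore has a bounded inverse for small $\eta$. So there is a function $\rho=1+\varphi_\eta'\theta$, with $\theta=O(\eta)$, such that
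\begin{equation}\label{three}
\int(\rho-1)x\,dQ^*=0,\qquad
\int\frac{(\rho-e^\lambda)x}{1+e^{x'\beta}}\,dQ^*=0,\qquad
\int(\rho-1-\lambda)xe^{-x'\beta^*}dQ^*=0 .
\end{equation}
Since $X$ is bounded, $e^{-\xi}\le\rho\le e^\xi$ for small $\eta$.

We use Lyapunov's convexity theorem in the following form (Dvoretzky, Wald and Wolfowitz, 1951). Given an atomless probability measure, finitely many integrable test functions and a measurable function with values in $[0,1]$, some indicator has the same integrals against the test functions. It provides $S(x)\in\{-1,1\}$ such that $R=e^{\xi S}$ and $\rho$ have the same $Q^*$-integrals against $\varphi_\eta$ and $e^\lambda$.

Keep $p$ and $F_0$, and set $dF_1=R\,dQ^*$ and $m=x'\gamma^*+\delta S$. By the first equation in \eqref{three}, $F_1$ has mass one. Moreover $\ell=x'\beta^*+\xi S$, so \eqref{nbhd} holds. We have $dQ_\beta=e^\lambda dQ^*$, which has mass one, and the second equation says that $\beta$ is the maximum likelihood value. Since $S=(R-\cosh\xi)/\sinh\xi$ and $dF_0\propto e^{-x'\beta^*}dQ^*$, the third says that the least squares residual is $\delta(R-1-\lambda)/\sinh\xi$. Hence
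\begin{align*}
\frac{\sinh\xi}{\delta}(\tau^{AIPW}-\tau)&=\int(R-1-\lambda)(R-e^\lambda)\,dQ^*\\
&=\int(R-1)^2dQ^*+\int\lambda(e^\lambda-1)\,dQ^*-\int(\rho-1)(e^\lambda-1-\lambda)\,dQ^*\\
&=2(\cosh\xi-1)+\eta^2\int(x'b)^2\,dQ^*+O(|\eta|^3).
\end{align*}
Here we used $\int(R-1)\lambda\,dQ^*=0$ and $(R-1)^2=2(\cosh\xi-1)R$. As $(\cosh\xi-1)/\sinh\xi=\tanh(\xi/2)$, the bias exceeds $B(\xi,\delta)$ for small $\eta\ne0$. \qed

\subsection*{A6. Proof of Corollary 1}

Theorem 3 with $\Lambda=\infty$ and arbitrary $\alpha$ gives $\mathcal E(\hat\tau^{CBPS})\le B$.

For the lower bound, let $P^*$ have $X=(1,Z)'$ with $Z\sim N(0,1)$, and let $D$ be an independent fair coin. Let $Y_0=0$. Let $\Delta Y$ be zero for treated units, and an independent fair choice of $\pm2\delta$ otherwise. Theorem 2 applies to $P^*$, and its proof uses only the laws $P_s$. It suffices to check that these satisfy Assumption A.

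Under $P_s$, both $\pi$ and $1-\pi$ are at least $e^{-\xi}/2$, which gives (i). Since $E(X'b)^4\le3\|b\|^4$, H\"older's inequality gives $E|X'b|\ge\|b\|/\sqrt3$. Therefore
\[
\int|x'b|\,dF_1\ge\frac{e^{-\xi}\|b\|}{2\sqrt3\,p},\qquad\int(x'b)^2\,dF_1\le\frac{\|b\|^2}p,
\]
which gives (ii). The variances in (iii) are at most $4\delta^2$ and $\delta^2$. So \eqref{half} holds with $\cP_n$ in place of $\cP^*$, and $\mathcal E(T)\ge B$ for every $T$.

Finally, DGP3 satisfies (i) and (iii). As $N\to\infty$, the contribution of $Z=N$ to the first two moments of $F_1$ vanishes. The limiting two-point law has both masses at least $1/3$, so it satisfies (ii) with constant $1/\sqrt3$. Hence DGP3 lies in $\cP_n$ for all large $N$. For fixed $N$, the covariates take finitely many values and $\hat\tau^{AIPW}\to\tau^{AIPW}$ in probability. By Part 2 of Appendix A5, the bias exceeds any given $b$ for some such $N$. Thus $\mathcal E(\hat\tau^{AIPW})=\infty$. \qed

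\end{document}
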